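# A Short Proof of the Embedding Theorem for Polyhedral Surrogates

Claude

*Autonomous unpublished manuscript*

**Abstract.** Finocchiaro, Frongillo, and Waggoner proved that every discrete loss is embedded by a polyhedral surrogate, that every polyhedral surrogate embeds a discrete loss, and that each such embedding admits a calibrated link. We prove all three statements from the definitions, using no duality, no separating hyperplanes, and no structure theory of polyhedra. The main step is a pooling argument: if every candidate value of the link failed on some label distribution, one weighted average of those distributions would contradict the embedding. The same step gives a linear regret bound with an explicit constant. We then recover the accompanying results on prediction dimension and indirect elicitation. We also show that, for convex embeddings with $n$ labels in dimension $d$, the optimal worst-case regret constant is $\min\{n,d+1\}$.

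## 1 Introduction

A discrete prediction problem is usually solved by minimizing a convex surrogate loss on $\mathbb R^d$ and then applying a link function to obtain a discrete report. The embedding framework of Finocchiaro, Frongillo, and Waggoner [4] explains why this works for polyhedral (piecewise-linear convex) surrogates. Its main result has two parts, Theorems 1 and 2 of the June 2022 version of that paper. The first says that embeddings always exist.

**Theorem 1.** *Each polyhedral loss embeds a discrete loss. Conversely, each discrete loss is embedded by a polyhedral loss.*

The second says that embeddings lead to calibration, and hence to statistical consistency. We state it with an explicit regret bound, and without assuming that the surrogate is polyhedral.

**Theorem 2.** *Suppose $L$ embeds a discrete loss $\ell$ with $k$ reports. Then there is a link $\psi$ for which $(L,\psi)$ is calibrated with respect to $\ell$. Moreover, the target and surrogate regrets satisfy*
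$$R_\ell(\psi(u),p)\le k\,R_L(u,p)$$
*for all surrogate reports $u$ and all label distributions $p$.*

The proof of Theorem 1 in [4] uses power diagrams, convex conjugates, and an analysis of the facets of the Bayes risk. The proof of Theorem 2 thickens the surrogate's optimal sets, shows that small thickenings create no new intersections, and converts distance into regret through Hoffman's error bound.

A shorter route can be assembled from the literature. The Minkowski–Weyl theorem supplies finitely many surrogate reports that contain a minimizer for every distribution. A sufficient condition of Ramaswamy and Agarwal [9, §3], which rests on convex separation, then gives calibration. This is the closest earlier argument we know of, and we compare it with ours in §4.

Our proof needs none of these tools. In §3 we prove one half of Theorem 1 by moving along a single ray, and the other half with a one-line formula. In §4 we prove Theorem 2 by taking one weighted average. Apart from a reformulation of the definition of embedding (Lemma 1), those two sections are the whole proof. The remaining sections are supplements: §5 treats explicit links, prediction dimension, and the optimal constant, and §6 treats indirect elicitation.

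## 2 Setting

We use the definitions of [4].

### 2.1 Losses and regret

Let $\mathcal Y$ be a set of $n$ labels and $\Delta_{\mathcal Y}$ the set of distributions on it. A *loss* is a map $L$ from a nonempty set of reports to $\mathbb R^{\mathcal Y}_+$. Its *Bayes risk* and *regret* are
$$\underline L(p)=\inf_u\,\langle p,L(u)\rangle,\qquad R_L(u,p)=\langle p,L(u)\rangle-\underline L(p)\ \ge 0 .$$
A report $u$ is *$L$-optimal* for $p$ if $R_L(u,p)=0$. A set of reports is *representative* if it contains an optimal report for every $p$. A loss is *minimizable* if it has a representative set.

A loss $\ell:\mathcal R\to\mathbb R_+^{\mathcal Y}$ is *discrete* if $\mathcal R$ is finite. A loss $L:\mathbb R^d\to\mathbb R_+^{\mathcal Y}$ is *polyhedral* if each coordinate $L(\cdot)_y$ is a maximum of finitely many affine functions.

### 2.2 Calibration

**Definition 1.** Given a *link* $\psi:\mathbb R^d\to\mathcal R$, the pair $(L,\psi)$ is *calibrated* with respect to $\ell$ if, for every $p\in\Delta_{\mathcal Y}$,
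$$\inf\{R_L(u,p) : \psi(u)\text{ is not $\ell$-optimal for }p\}>0, \tag{1}$$
where $\inf\emptyset=+\infty$.

### 2.3 Embedding

**Definition 2.** A minimizable loss $L:\mathbb R^d\to\mathbb R_+^{\mathcal Y}$ *embeds* $\ell$ if there are a representative set $\mathcal S$ for $\ell$ and an injection $\varphi:\mathcal S\to\mathbb R^d$ such that, for all $r\in\mathcal S$ and $p\in\Delta_{\mathcal Y}$,

- (i) $L(\varphi(r))=\ell(r)$, and
- (ii) $r$ is $\ell$-optimal for $p$ exactly when $\varphi(r)$ is $L$-optimal for $p$.

For example, with $\mathcal Y=\mathcal R=\{-1,1\}$, hinge loss $L(u)_y=\max(0,1-uy)$ embeds twice the 0-1 loss via $\varphi(r)=r$.

Embedding is shown in [4] to be equivalent to equality of Bayes risks. We need only the easy case in which $\varphi$ is already given.

**Lemma 1.** *Let $\mathcal S$ be representative for $\ell$, and let $\varphi:\mathcal S\to\mathbb R^d$ be an injection satisfying (i). Then $L$ embeds $\ell$ via $\varphi$ if and only if $\underline L=\underline\ell$.*

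*Proof.* Suppose $L$ embeds $\ell$ via $\varphi$. Given $p$, pick an $\ell$-optimal $r\in\mathcal S$. Then $\underline L(p)=\langle p,L(\varphi(r))\rangle=\langle p,\ell(r)\rangle=\underline\ell(p)$. Conversely, if $\underline L=\underline\ell$, then $R_L(\varphi(r),p)=R_\ell(r,p)$ for all $r\in\mathcal S$. This gives (ii), and shows that $\varphi(\mathcal S)$ is representative for $L$. ∎

Condition (i) already implies $\underline L\le\underline\ell$. To verify an embedding, it therefore suffices to check (i) and $\underline L\ge\underline\ell$.

## 3 Polyhedral Losses and Their Embeddings

We begin with a polyhedral loss. Sort its reports according to which affine pieces are active, and keep one report of each kind. Hinge loss has five kinds, represented for instance by $-2,-1,0,1,2$. Any such selection works.

**Proposition 1.** *For each polyhedral loss $L$ there is a finite set $\mathcal S\subseteq\mathbb R^d$ such that $L$ embeds its restriction $L|_{\mathcal S}$ via the inclusion map.*

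*Proof.* Write $L(u)_y=\max_{f\in F_y}f(u)$, where each $F_y$ is a finite set of affine functions. Let
$$A(u)=\{(y,f): y\in\mathcal Y,\ f\in F_y,\ f(u)=L(u)_y\}.$$
The map $A$ takes finitely many values. Let $\mathcal S$ contain one point for each value, and put $\ell=L|_{\mathcal S}$. By Lemma 1, it suffices to show $\underline L\ge\underline\ell$.

Fix $p$, and suppose some $u$ has $\langle p,L(u)\rangle<\underline\ell(p)$. Choose such a $u$ with $|A(u)|$ as large as possible. Take $s\in\mathcal S$ with $A(s)=A(u)$, and move away from $s$:
$$u_t=u+t(u-s),\qquad z_t=L(u)+t\,(L(u)-L(s)).$$
Since $\langle p,L(u)\rangle<\underline\ell(p)\le\langle p,L(s)\rangle$, the affine function $t\mapsto\langle p,z_t\rangle$ has negative slope.

For each pair $(y,f)$, the slack $(z_t)_y-f(u_t)$ is affine in $t$. For pairs in $A(u)=A(s)$, it vanishes at $t=0$ and $t=-1$, hence identically. For all other pairs it is positive at $t=0$. Every label occurs in $A(u)$, so $L(u_t)=z_t$ whenever all slacks are nonnegative.

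This cannot hold for all $t\ge0$, because $L\ge0$ and $\langle p,z_t\rangle\to-\infty$. So there is a first $t>0$ at which one of the positive slacks reaches zero. At that time $L(u_t)=z_t$, so $\langle p,L(u_t)\rangle<\underline\ell(p)$ and $A(u_t)\supsetneq A(u)$. This contradicts the choice of $u$. ∎

Moving until a new constraint becomes active is the textbook way to show that linear programs attain their optima [1, §2.6]. Here the point $s$ supplies the direction, so no vertices or rank conditions are involved.

For the converse, we let the surrogate report be a vector of weights on the target reports.

**Proposition 2.** *Each discrete loss $\ell:\mathcal R\to\mathbb R_+^{\mathcal Y}$ is embedded by a polyhedral loss.*

*Proof.* Identify $\mathbb R^{|\mathcal R|-1}$ affinely with $\{u\in\mathbb R^{\mathcal R}:\sum_r u_r=1\}$, and define
$$L(u)=\sum_{r\in\mathcal R}\max(u_r,0)\,\ell(r). \tag{2}$$
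This loss is nonnegative, and it is polyhedral because $L(u)_y=\max_{T\subseteq\mathcal R}\sum_{r\in T}u_r\ell(r)_y$. Let $\varphi(r)$ be the $r$th standard basis vector, so that $L(\varphi(r))=\ell(r)$. For all $u$ and $p$,
$$\langle p,L(u)\rangle\ge\sum_r\max(u_r,0)\,\underline\ell(p)\ge\underline\ell(p).$$
Now apply Lemma 1 with $\mathcal S=\mathcal R$. ∎

Propositions 1 and 2 together prove Theorem 1.

Up to scaling and an affine change of variables, (2) is the cost-sensitive multicategory hinge loss of Lee, Lin, and Wahba [7]. Its dimension depends on the number of reports. In §5.1 we also obtain the dimension $n-1$ achieved in [4].

## 4 Consistency and Linear Regret Transfer via Pooling

To define a link at $u$, we need one target report that is good for all distributions at once. Call $r\in\mathcal R$ *safe for $u$* if
$$R_\ell(r,p)\le k\,R_L(u,p)\quad\text{for all }p\in\Delta_{\mathcal Y},\qquad\text{where }k=|\mathcal R|. \tag{3}$$
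An unsafe report has a distribution witnessing its failure. If all reports were unsafe, we could pool the witnesses and find a distribution on which $u$ beats every target report.

**Lemma 2.** *If $\ell$ is discrete and $\underline L=\underline\ell$, then every $u$ has a safe report.*

*Proof.* Suppose each $r\in\mathcal R$ has a distribution $p_r$ with $R_\ell(r,p_r)>k\,R_L(u,p_r)\ge0$. Put $w_r=1/R_\ell(r,p_r)$, so that $w_rR_L(u,p_r)<1/k$. Let $\bar p$ be the distribution proportional to $\sum_r w_rp_r$, and let $s$ be $\ell$-optimal for $\bar p$. Then $\langle\bar p,\ell(s)\rangle=\underline L(\bar p)\le\langle\bar p,L(u)\rangle$, that is,
$$\sum_r w_r\langle p_r,\ell(s)\rangle\le\sum_r w_r\langle p_r,L(u)\rangle .$$
Subtract $\sum_r w_r\underline\ell(p_r)=\sum_r w_r\underline L(p_r)$ from both sides. As regrets are nonnegative,
$$1=w_sR_\ell(s,p_s)\le\sum_r w_rR_\ell(s,p_r)\le\sum_r w_rR_L(u,p_r)<1,$$
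a contradiction. ∎

*Proof of Theorem 2.* Lemma 1 gives $\underline L=\underline\ell$. By Lemma 2, we may let $\psi(u)$ be any report that is safe for $u$. The regret bound is then (3).

For calibration, fix $p$. If every report is $\ell$-optimal for $p$, then (1) is trivial. Otherwise, let $g>0$ be the least nonzero value of $R_\ell(\cdot,p)$ on the finite set $\mathcal R$. By (3), the infimum in (1) is at least $g/k$. ∎

Each $r\in\mathcal S$ is safe for $\varphi(r)$, so we may arrange that $\psi(\varphi(r))=r$. If $L$ is continuous, the set of $u$ for which a given report is safe is closed. Choosing the first safe report in a fixed order at all other points then makes $\psi$ Borel measurable. Averaging (3) over the features shows that, for every data distribution and measurable hypothesis $h$, the excess target risk of $\psi\circ h$ is at most $k$ times the excess surrogate risk of $h$.

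To illustrate, let $L$ be hinge loss and $\ell$ twice the 0-1 loss. For $u\in[-1,1]$ and $p_1\le\frac12$ we have $R_\ell(1,p)=2(1-2p_1)$ and $R_L(u,p)=(1+u)(1-2p_1)$. On this interval the report $1$ is therefore safe exactly when $u\ge0$, and we recover the sign link.

The idea of working with loss vectors, rather than with distances in $\mathbb R^d$, appears in Ramaswamy and Agarwal [9], whose sufficient condition already implies the calibration claim of Theorem 2. They show that each surrogate loss vector dominates a mixture of finitely many distinguished ones, and link to a component of large weight. Cao et al. [2] use a largest-weight link to obtain the constant $k$ for a family of smooth surrogates. Gopalan, Prabhakaran, and Tankala [6] characterize the existence of such mixtures in terms of Bayes risks. Producing the mixture is a duality step, and Lemma 2 reaches the same bound without it. We have not seen the pooling argument used for this purpose before.

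## 5 Refinements for Embeddings

The proofs of Theorems 1 and 2 are complete. The refinements below use two classical facts. First, a bounded polyhedron is the convex hull of its finitely many vertices. Second, the minimax theorem: $\min_z\max_p b(z,p)=\max_p\min_z b(z,p)$ when $z$ and $p$ range over nonempty polytopes and $b$ is affine in each argument.

### 5.1 Explicit links and prediction dimension

The *level sets* $\{p:R_\ell(r,p)=0\}$ of a discrete loss are bounded polyhedra that cover $\Delta_{\mathcal Y}$, and $\underline\ell$ is linear on each of them. Following Frongillo and Waggoner [5], let $Q_\ell$ be the finite set of all their vertices. The first classical fact gives the following test.

> $(\ast)$ A function that is convex on each level set of $\ell$, and nonpositive on $Q_\ell$, is nonpositive on all of $\Delta_{\mathcal Y}$.

When $\underline L=\underline\ell$, both sides of (3) are linear on each level set, so safety need only be checked on $Q_\ell$. A link for Theorem 2 is therefore given by the finite formula
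$$\psi(u)\in\operatorname*{arg\,min}_{r\in\mathcal R}\ \max_{q\in Q_\ell}\ \big[R_\ell(r,q)-k\,R_L(u,q)\big]. \tag{4}$$

The same test verifies the conjugate construction of [3, 4] directly.

**Proposition 3.** *Each discrete loss is embedded by a polyhedral loss on $\mathbb R^{n-1}$.*

*Proof.* For $u\in\mathbb R^{\mathcal Y}$, with $\mathbf 1$ the all-ones vector, put
$$L(u)=u+\max_{q\in Q_\ell}\big(\underline\ell(q)-\langle q,u\rangle\big)\,\mathbf 1 .$$
The inequality $\langle p,L(u)\rangle\ge\underline\ell(p)$ holds for $p\in Q_\ell$, and hence for all $p$ by $(\ast)$. Taking point masses shows $L\ge0$.

Among the reports with nonempty level set, keep one for each loss vector. This gives a representative set $\mathcal S$. For $r\in\mathcal S$ and $u=\ell(r)$, the maximum above equals $0$, attained at any vertex of the level set of $r$. Thus $L(\ell(r))=\ell(r)$.

Since $L(u+t\mathbf 1)=L(u)$, we may restrict $L$ to $\mathbf 1^\perp\cong\mathbb R^{n-1}$ and let $\varphi(r)$ be the orthogonal projection of $\ell(r)$ onto it. Then $L\circ\varphi=\ell$ on $\mathcal S$, so $\varphi$ is injective and Lemma 1 applies. ∎

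### 5.2 The optimal regret constant

In structured prediction, both $k$ and $n$ may be exponential in $d$. For convex surrogates the regret constant can nevertheless be bounded in terms of $d$. Here we do use the mixtures of [9]. Cao et al. [2] improve their constant using low rank of the target loss; we use convexity of the surrogate.

**Theorem 3.** *Let $L:\mathbb R^d\to\mathbb R_+^{\mathcal Y}$ have convex coordinates and embed a discrete loss $\ell$. Then Theorem 2 holds with $c=\min\{n,d+1\}$ in place of $k$. For each $n\ge2$ and $d\ge1$, there is a polyhedral embedding for which no link achieves a smaller constant.*

*Proof.* Let $\varphi:\mathcal S\to\mathbb R^d$ be the embedding and $P$ the convex hull of $\ell(\mathcal S)$. For any $v\in\mathbb R^d$, the minimax theorem and Lemma 1 give
$$\min_{z\in P}\max_{p}\,\langle p,z-L(v)\rangle=\max_p\big(\underline\ell(p)-\langle p,L(v)\rangle\big)\le0 .$$
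Hence some point of $P$ is at most $L(v)$ in every coordinate.

Fix $u$, and choose $z\in P$ with $z\le L(u)$ and with the least possible coordinate sum. Then the only $z'\in P$ with $z'\le z$ is $z$ itself. Write $z=\sum_{r\in T}\lambda_r\ell(r)$ as a convex combination, with $T\subseteq\mathcal S$ as small as possible. All the weights are then positive.

Consider any nonzero $\alpha\in\mathbb R^T$ with $\sum_r\alpha_r=0$, and put $\delta=\sum_r\alpha_r\ell(r)$. We have $\delta\ne0$, since otherwise we could shift $\lambda$ along $\alpha$ until a weight vanished. For small $t>0$, the weights $\lambda\pm t\alpha$ remain positive, so $z\pm t\delta\in P$. This lets us rule out two cases.

- If $|T|>n$, we can choose $\alpha$ so that $n-1$ coordinates of $\delta$ vanish. Then one of $z\pm t\delta$ is at most $z$ and differs from it, a contradiction.
- If $|T|>d+1$, we can choose $\alpha$ with $\sum_r\alpha_r\varphi(r)=0$. At $v=\sum_r\lambda_r\varphi(r)$, convexity gives $L(v)\le z\pm t\delta$ for both signs, and so $L(v)\le z$. Some $z'\in P$ satisfies $z'\le L(v)$, and it must equal $z$. Thus $z\le z\pm t\delta$, contradicting $\delta\neq0$.

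So $|T|\le c$. Let $\psi(u)$ be a report of largest weight, which is at least $1/c$. Then for all $p$,
$$R_L(u,p)\ge\langle p,z\rangle-\underline\ell(p)=\sum_{r\in T}\lambda_rR_\ell(r,p)\ge\tfrac1c\,R_\ell(\psi(u),p).$$
Calibration follows as in §4.

For the lower bound, take the 0-1 loss on $c$ labels and the surrogate (2), which has dimension $c-1$. Let $u$ be the uniform weight vector. Given any link $\psi$, let $p$ be uniform on the labels other than $\psi(u)$. Then
$$R_\ell(\psi(u),p)=\frac1{c-1},\qquad R_L(u,p)=\frac1{c-1}-\frac1c=\frac1{c(c-1)},$$
and the ratio is $c$. Duplicating labels or adding unused coordinates extends the example to every pair $(n,d)$ with $\min\{n,d+1\}=c$. ∎

For multiclass 0-1 loss and the max-min surrogate, the constant $n$ appears in Duchi, Khosravi, and Ruan [3] and in Nowak-Vila, Bach, and Rudi [8].

## 6 From Indirect Elicitation to Consistency

A surrogate may also be used for a target that it does not embed. Say that $L$ *indirectly elicits* the optimal reports of $\ell$ if each $u$ has a report $\rho(u)$ that is $\ell$-optimal for every distribution for which $u$ is $L$-optimal. Two further results of [4] now follow quickly. The argument for the second is that of [5].

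**Theorem 4.** *Let $L$ be polyhedral and $\ell$ discrete.*

- (a) *If $L$ indirectly elicits the optimal reports of $\ell$, then some link is calibrated with respect to $\ell$.*
- (b) *For every calibrated link $\psi$, there is a constant $C$ with $R_\ell(\psi(u),p)\le C\,R_L(u,p)$ for all $u$ and $p$.*

*Proof.* Let $\hat\ell=L|_{\mathcal S}$ be the loss from Proposition 1, which has the same Bayes risk as $L$.

(a) Theorem 2 gives a link $\hat\psi:\mathbb R^d\to\mathcal S$ calibrated with respect to $\hat\ell$. Put $\psi=\rho\circ\hat\psi$. If $\hat\psi(u)$ is $\hat\ell$-optimal for $p$, then it is $L$-optimal, and so $\psi(u)$ is $\ell$-optimal. The set in (1) for $\psi$ and $\ell$ is therefore contained in the one for $\hat\psi$ and $\hat\ell$, and its infimum is positive.

(b) Fix $q\in Q_{\hat\ell}$. Target regrets are bounded, and by (1), $R_L(u,q)$ is bounded away from zero whenever $R_\ell(\psi(u),q)>0$. Since $Q_{\hat\ell}$ is finite, a single $C$ gives the inequality for all $u$ and all $q\in Q_{\hat\ell}$. For fixed $u$, the function $R_\ell(\psi(u),\cdot)$ is convex, being a maximum of linear functions, and $R_L(u,\cdot)$ is linear on each level set of $\hat\ell$. Apply $(\ast)$ for $\hat\ell$ to $R_\ell(\psi(u),\cdot)-C\,R_L(u,\cdot)$. ∎

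## 7 Conclusion

The embedding theorem rests on three elementary observations. One report per pattern of active pieces determines the Bayes risk of a polyhedral loss. Weighting the target reports gives a polyhedral loss with the target's Bayes risk. Equal Bayes risks force a safe report to exist at every point.

**Geometry of links.** Our proof never measures distance in $\mathbb R^d$. The characterization of all calibrated links by separation and thickening is a further result of [4], which we neither use nor reprove.

**Computation.** The set $Q_\ell$ in (4) can be very large. It would be useful to know which structured surrogates admit a link that attains the constant of Theorem 3 and can be evaluated in time polynomial in $d$.
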